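# Deals or Auctions: Preferred Deals Dominate Second-Price Auctions for Independent Valuations with Nonincreasing Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher can sell display advertising by auction or through a sequence of preferred deals with minimum-purchase guarantees. Deals are known to obtain a constant fraction of the first-best revenue, but this does not say which channel earns more. We compare the two in the model of Mirrokni and Nazerzadeh, where a deal extracts the buyer's expected surplus. Suppose the valuations are independent and have nonincreasing densities on $(0,\infty)$. We prove that the best sequence of deals earns at least as much as the second-price auction with any personal reserves, and at least as much as any sequence that mixes deals with such auctions. This holds for any number of buyers, who need not be identical. If the densities are also convex, deals earn at least as much as Myerson's optimal auction. Dominance can fail if the densities increase, or if the valuations share a common value component.

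## 1. INTRODUCTION

Online publishers sell impressions both in real-time auctions and under contracts. A *preferred deal* is a contract that lets an advertiser inspect impressions before others do. In return, the advertiser commits to buy a given fraction of them at a fixed price.

Mirrokni and Nazerzadeh [11] introduced a model of these deals and showed that they approximate the expected highest valuation within a constant factor. On data from Google's ad exchange, deals earned far more than second-price auctions, even with personal reserves. In a footnote, the authors report a further empirical finding: the seller preferred offering deals to all buyers over keeping some of them in an auction.

In this paper, we ask whether these observations are theorems. *When can a seller close the auction altogether without losing revenue?* Each channel has its own loss. An auction leaves rent to the winner. A deal removes this rent, but lets a buyer with high priority take impressions that others value more. Both losses shrink as the market grows, so a constant-factor analysis cannot rank them.

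We first show that auctions can win (Section 3). With many identical buyers whose density is proportional to $(1-v)^{k-1}$ on $[0,1]$, the second-price auction beats every sequence of deals whenever $k<1$. At $k=1$, the uniform distribution, the two losses agree to first order.

Our main result covers the other side of this boundary (Section 4). If the valuations are independent and their densities are nonincreasing, then deals earn at least as much as the second-price auction with optimal personal reserves. In fact, some buyer can always be taken out of the auction and given a top-priority deal at no loss. The observation in the footnote of [11] follows for this class. In Section 5, we extend the comparison to Myerson's auction when the square roots of the tail probabilities are convex, which includes all convex nonincreasing densities.

### Related Work

**Preferred deals.** The journal version of [11], by Kim, Mirrokni and Nazerzadeh [10], gives constant-factor algorithms for offering deals to all or to a subset of the buyers. Deng, Lahaie and Mirrokni [7] allow budgets and other convex constraints. From [11] we borrow the idea of finding the next buyer by summing an inequality over all buyers. To our knowledge, no earlier work proves that deals dominate auctions for a nonparametric class of distributions with arbitrarily many buyers.

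**Prophet inequalities.** For independent valuations, the optimal revenue of deals is the value of an optimal stopping problem with a free choice of order. Peng and Tang [15] and Singhal [16] recently proved that this value is at least $0.745$ times the expected maximum, which is tight. Deals therefore always earn at least $0.745$ of the auction revenue, and this is the best earlier guarantee we know for our comparison. We raise the factor to $1$ under our assumptions on the densities. Our counterexamples use the large-market asymptotics of Kennedy and Kertz [9].

**Auctions versus sequential sales.** Bulow and Klemperer compare auctions with negotiations [4], and with sequential sales under costly entry [5]. The papers [3, 6] ask how many additional i.i.d. buyers dynamic pricing needs in order to compete with the optimal mechanism. We keep the set of buyers fixed.

## 2. SETTING & PRELIMINARIES

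A seller offers a stream of impressions to a set $N$ of $n$ buyers. Buyer $i$ has valuation $v_i\ge0$ with finite mean and *tail* $S_i(t)=\Pr[v_i>t]$. The valuations are independent, except in Theorem 1(b). All revenues are expectations per impression.

Our main assumption is that each $S_i$ is convex on $[0,\infty)$. Equivalently, $v_i$ has a nonincreasing density on $(0,\infty)$, and possibly an atom at zero for the impressions that the buyer does not target. Examples include exponential, half-normal and Lomax distributions, uniform distributions on intervals $[0,b]$, and all their mixtures. We do not assume Myerson's regularity condition.

### 2.1 Preferred Deals

As in [11], the seller orders the buyers, and each buyer sees the impressions that earlier buyers declined. A deal with threshold $\theta\ge0$ requires buyer $i$ to purchase a fraction $\mu_i=S_i(\theta)$ of these impressions at price $\rho_i=\mathrm E[v_i\mid v_i>\theta]$. The buyer purchases those with $v_i>\theta$ and obtains zero expected utility.

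The revenue is thus the expected valuation of the purchaser. Its maximum $\omega(N)$ satisfies $\omega(\emptyset)=0$ and

$$\omega(N)=\max_{i\in N}\ \mathrm E\big[\max\{v_i,\ \omega(N\setminus\{i\})\}\big].\tag{1}$$

### 2.2 Benchmarks

The *second-price auction with personal reserves* $\mathbf r$ discards each buyer $i$ who bids below $r_i$. The highest remaining bidder wins, and pays the larger of his reserve and the second-highest remaining bid. Let $A(N,\mathbf r)$ be its revenue, and let $A(N)=\sup_{\mathbf r}A(N,\mathbf r)$.

This benchmark covers all three auctions evaluated in [11]. For independent valuations, it also dominates the "lazy" variant, in which reserves are applied after the winner is chosen [14].

Our second benchmark, $M(N)$, is the revenue of Myerson's optimal auction [13], run separately for each impression.

## 3. CHERRY-PICKING AND THE ADVANTAGE OF AUCTIONS

When valuations crowd near the top of their range, the two highest bids are close and an auction leaves little rent. The loss from cherry-picking can then be the larger one. A common value has a similar effect, because a deal's threshold cannot follow it.

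**Theorem 1 (Auctions Can Win).** *In each of the following markets, for all sufficiently large $n$, the second-price auction with no reserve earns strictly more than every sequence of deals.*

*(a) The valuations are i.i.d. with tail $(1-t)^k$ on $[0,1]$, for a fixed $k\in(0,1)$.*

*(b) $v_i=\eta+\nu_i$, where $\eta$ is uniform on $\{0,1\}$, each $\nu_i$ is uniform on $[0,1]$, and all these variables are independent.*

The proof is in Appendix A. In (a), the density approaches the uniform one as $k\uparrow1$. In (b), each valuation is uniform on $[0,2]$. Hence neither the condition on the densities nor independence can be dropped from the next theorem.

## 4. AUCTION-PEELING ALGORITHM

The algorithm in Figure 1 removes buyers from the auction one at a time. It values the impressions that a buyer declines at the revenue they would bring in an auction among the others.

> **Figure 1: Auction Peeling ($\mathcal{AP}$)**
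>
> **Input:** A set of buyers $N$. **Output:** A sequence of deals.
>
> If $N=\emptyset$, return the empty sequence.
>
> For each $j\in N$, let $\theta_j=A(N\setminus\{j\})$.
>
> Choose $i\in\arg\max_j \mathrm E[\max\{v_j,\theta_j\}]$.
>
> Return the deal with threshold $\theta_i$ for buyer $i$, followed by $\mathcal{AP}(N\setminus\{i\})$.

**Theorem 2 (Dominance).** *If the valuations are independent and every tail is convex, then*

$$\max_{i\in N}\ \mathrm E\big[\max\{v_i,\ A(N\setminus\{i\})\}\big]\ \ge\ A(N).\tag{2}$$

*Consequently, the deals found by $\mathcal{AP}$ earn at least $A(N)$, and $\omega(N)\ge A(N)$.*

The second statement follows from (2) by induction on $n$. The algorithm takes the values $A(\cdot)$ as given, and we make no claim about its running time.

We prove (2) in Appendix B. We choose a threshold $\tau$ that two buyers exceed in expectation, or the highest reserve if that is larger. We then show that a weighted sum of the gains from peeling each buyer is nonnegative. Optimality of the reserves bounds the loss at prices below $\tau$, and a comparison with the Poisson distribution shows that the gain above $\tau$ covers it. There is no room to spare: for $n$ uniform buyers, both $1-\omega(N)$ and $1-A(N)$ are asymptotic to $2/n$.

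Call a *waterfall* any ordered partition of the buyers into levels. Each level is either one buyer with a deal, or a group that bids in a second-price auction with personal reserves. Unsold impressions pass to the next level.

**Corollary 1.** *Under the assumptions of Theorem 2, no waterfall earns more than $\omega(N)$.*

*Proof.* We replace auctions by deals, starting from the last level. Consider an auction level whose successors earn $V$. Together they earn at most $V$ plus the revenue of the auction with valuations $(v_i-V)^+$ and reserves $(r_i-V)^+$. These valuations have convex tails, so Theorem 2 gives deals that earn at least as much from them. Adding $V$ to the thresholds of those deals gives the required replacement. □

## 5. COMPARISON WITH THE OPTIMAL AUCTION

For i.i.d. regular buyers, the optimal auction is a second-price auction with a reserve, so Theorem 2 applies to it when the density is nonincreasing. In general, the optimal auction also handicaps bidders and pools bids. A somewhat stronger assumption allows deals to overcome both.

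**Theorem 3.** *If the valuations are independent and every $\sqrt{S_i}$ is convex on $[0,\infty)$, then $\omega(N)\ge M(N)$.*

The assumption holds whenever the density is nonincreasing and convex on $(0,\infty)$, because the tail is then a mixture of the functions $((b-t)^+)^2$. It also holds whenever the hazard rate is nonincreasing, because the tail is then log-convex.

In Appendix C, we prove a stronger statement. Under the same assumption, deals earn at least the expected highest valuation in a random subset that contains each buyer independently with probability $4/9$.

## 6. CONCLUSION

For independent valuations with nonincreasing densities, a seller who can price deals at the buyers' expected valuations gains nothing from second-price auctions, however the reserves and priorities are set. We do not know whether Theorem 3 extends to all nonincreasing densities. The largest ratio $M(N)/\omega(N)$ over arbitrary independent distributions also remains open.

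## APPENDIX

## A. PROOF OF THEOREM 1

(a) Let $a=1/k$ and $c_n=1-\omega(N)$. By (1), $c_0=1$ and $c_n=c_{n-1}-c_{n-1}^{k+1}/(k+1)$. Hence $c_n\downarrow0$ and $c_n^{-k}-c_{n-1}^{-k}\to k/(k+1)$, so

$$c_n\sim(1+a)^a\,n^{-a}.$$

We can write $v_i=1-u_i^a$ with $u_i$ uniform on $[0,1]$. The auction therefore falls short of $1$ by

$$\frac{\Gamma(2+a)\,\Gamma(n+1)}{\Gamma(n+1+a)}\sim\Gamma(2+a)\,n^{-a}.$$

The function $a\log(1+a)-\log\Gamma(2+a)$ vanishes at $a=1$. Its derivative is

$$\log(1+a)-\frac{\Gamma'(1+a)}{\Gamma(1+a)}+\frac{a-1}{a+1},$$

which is positive for $a\ge1$ because $\Gamma'(x)/\Gamma(x)<\log x$. Thus $\Gamma(2+a)<(1+a)^a$ for all $a>1$.

(b) Let $c_m\sim2/m$ be the sequence above for $k=1$. Given a sequence of deals, let $j$ be the first position whose threshold is below $1$, or $j=n$ if there is none. When $\eta=1$, only the first $j$ buyers can purchase. When $\eta=0$, only the last $n+1-j$ can. The revenue is therefore at most

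$$\tfrac32-\tfrac12(c_j+c_{n+1-j})\ \le\ \tfrac32-\tfrac12(c_{\lceil n/2\rceil}+c_n)=\tfrac32-\frac{3+o(1)}{n}.$$

The auction earns $\frac32-\frac2{n+1}$. □

## B. PROOF OF THEOREM 2

**The revenue distribution.** Fix reserves $\mathbf r$. For $t\ge0$, let $U=U(t)=\{i:r_i\le t\}$ and $p_i=S_i(\max\{t,r_i\})$. The auction collects at most $t$ exactly when no buyer outside $U$ meets his reserve and at most one buyer in $U$ bids above $t$. Let $K(t)$ be the probability of this event, so that $A(N,\mathbf r)=\int_0^\infty(1-K)$.

Changing the $p_i$ changes $K$ by at most the sum of the absolute changes. In particular, $A(N,\cdot)$ is continuous on $[0,\infty]^n$ and attains its maximum.

**Smoothing.** For small $\varepsilon>0$, replace each tail $S$ by

$$S^\varepsilon(t)=\frac{1-2\varepsilon}{\varepsilon}\int_0^\varepsilon S(t+u)\,du+\varepsilon e^{-t}.$$

This is a convex tail. As $\varepsilon\to0$, it converges to $S$ uniformly and in $L^1$. Also $t|S^\varepsilon(t)-S(t)|\to0$ uniformly, because $tS(t)\to0$ as $t\to\infty$. So both sides of (2) converge. We may thus assume that $0<S_i<1$ and that $f_i=-S_i'$ is continuous, positive and nonincreasing.

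Let $\mathbf r$ be optimal. If some $r_i=\infty$, then $A(N)\le A(N\setminus\{i\})$ and (2) is immediate. So assume that all reserves are finite. Define the following functions of $t$:

$$G=\prod_i(1-p_i),\qquad G_i=\frac G{1-p_i},\qquad o_i=\frac{p_i}{1-p_i},\qquad O=\sum_{i\in U}o_i,\qquad R(t)=\int_0^tK.$$

Then $K=G(1+O)$. Let $K_i$ be the analogue of $K$ without buyer $i$, and let $d_i=K_i-K$. We have

$$d_i=\begin{cases}o_iK=p_iK_i,& i\notin U,\\ o_iG(O-o_i)=p_i(K_i-G_i),& i\in U.\end{cases}$$

**Optimality of the reserves.** The only part of the revenue that depends on $r_i$ is

$$\int_0^\infty d_i=S_i(r_i)\int_0^{r_i}K_i+\int_{r_i}^\infty S_i\,(K_i-G_i).$$

Its derivative in $r_i$ is $S_i(r_i)G_i(r_i)-f_i(r_i)\int_0^{r_i}K_i$, which vanishes if $r_i>0$. Multiplying by $1-S_i(r_i)$ gives

$$f_i(r_i)\,R(r_i)\le S_i(r_i)\,G(r_i).\tag{3}$$

This also holds when $r_i=0$.

**The gain from peeling.** Label the buyers so that $r_1$ is the highest reserve. Let $\Lambda=\sum_iS_i$, and let $\tau$ be the smallest $t\ge r_1$ with $\Lambda(t)\le2$. Put $y_i=S_i(\tau)$ and $Y=\sum_iy_i$. Either $Y=2$, or $Y<2$ and $\tau=r_1$.

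Suppose we give buyer $i$ a top-priority deal with threshold $\tau$ and auction the remaining impressions to the others at their present reserves. The deal earns $\int_0^\infty\min\{S_i,y_i\}$, so the revenue changes by

$$\Delta_i=\int_0^\infty\Big(\min\{S_i,y_i\}-y_i(1-K)-(1-y_i)d_i\Big)\,dt.$$

The left side of (2) is at least $A(N)+\max_i\Delta_i$. It therefore suffices to prove

$$\sum_i\Delta_i+\frac{2-Y}{y_1}\,\Delta_1\ \ge\ 0.\tag{4}$$

### B.1 Prices below the threshold

For $t<\tau$, let

$$a_i=\frac{y_i}{1-p_i},\qquad x_i=\frac{p_i-y_i}{1-p_i},\qquad a=\sum_{i\in U}a_i,\qquad x=\sum_{i\in U}x_i.$$

Then $o_i=a_i+x_i$, $(1-y_i)o_i=y_i+x_i$, and $K=G(1+a+x)$. Define

$$X=\int_0^\tau G(1+x)=R(\tau)-\int_0^\tau Ga.$$

Convexity of the tails gives

$$S_i(t)-y_i\le(\tau-t)f_i(t)\qquad\text{for } t\le\tau.\tag{5}$$

**Lemma 1.** *The interval $[0,\tau]$ contributes at least $-X$ to (4).*

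*Proof.* On this interval, the integrand of $\Delta_i$ is

$$y_iK-(1-y_i)d_i=\begin{cases}-x_iK,& i\notin U,\\ Ga_i-x_iG(O-o_i),& i\in U.\end{cases}$$

If $Y<2$, then $r_1=\tau$, so $1\notin U$ and $x_1=0$. Hence the last term of (4) contributes nothing.

Between reserves, $K'=\sum_{i\in U}f_iG_i(O-o_i)$. By (5),

$$\sum_{i\in U}x_iG(O-o_i)\le(\tau-t)K'.$$

At a reserve $r_i>0$, buyer $i$ makes $K$ jump up by $o_i(r_i)G(r_i)$. On $[0,r_i)$ the function $x_i$ is constant, so (5) and (3) give

$$\int_0^{r_i}x_iK\le(\tau-r_i)\,o_i(r_i)\,G(r_i).$$

The negative terms thus total at most $\int_{(0,\tau]}(\tau-t)\,dK\le R(\tau)$. The positive terms total $\int_0^\tau Ga=R(\tau)-X$. □

**Lemma 2.** *Let $w=S_1/y_1$. Let $\beta\in[0,1]$, with $\beta=1$ if $Y=2$. Then*

$$X\le G(\tau)\int_\tau^\infty\big(\beta\Lambda+(2-\beta Y)\,w\big).$$

*Proof.* Let $\ell_i=y_i/f_i(\tau)$. Since $S_i$ lies above its tangent at $\tau$,

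$$y_i\ell_i\le2\int_\tau^\infty S_i.\tag{6}$$

By (3), (5) and $f_i(r_i)\ge f_i(\tau)$, we have $R(r_i)\le G(r_i)(\ell_i+\tau-r_i)$.

Let $h=G'/G=\sum_{i\in U}f_i/(1-p_i)$. By (5), $(\tau-t)h\ge x$. Integrating the derivative of $G(t)(\ell_i+\tau-t)$ over $[r_i,\tau]$ therefore gives

$$G(\tau)\,\ell_i\ \ge\ \int_0^{r_i}K+\int_{r_i}^\tau G\,(h\ell_i+x-1).$$

Multiply by $y_i$, sum over $i$, and write $Y_U=\sum_{i\in U}y_i$. We have $a\ge Y_U$. Also $h\ge\sum_{i\in U}y_i/\ell_i$, so the Cauchy–Schwarz inequality gives $h\sum_{i\in U}y_i\ell_i\ge Y_U^2$. Together with (6),

$$\begin{aligned}2G(\tau)\int_\tau^\infty\Lambda&\ge\int_0^\tau G\Big((Y-Y_U)(1+Y_U+x)+Y_U^2+Y_U(x-1)\Big)\\&=YX-(2-Y)\int_0^\tau GY_U\\&\ge YX-(2-Y)\big(R(\tau)-X\big).\end{aligned}$$

That is, $X\le G(\tau)\int_\tau^\infty\Lambda+(1-Y/2)R(\tau)$. This proves the lemma when $Y=2$.

If $Y<2$, average this bound and $X\le R(\tau)$ with weights $\beta$ and $1-\beta$. Since $\tau=r_1$, (3) and (6) give $R(\tau)\le G(\tau)\ell_1\le2G(\tau)\int_\tau^\infty w$, and the claim follows. □

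### B.2 Prices above the threshold

For $t>\tau$, we have $U=N$ and $p_i=S_i\le y_i$. Let $P_1=GO$ be the probability that exactly one valuation exceeds $t$. Let $P_2=1-K$ be the probability that at least two do.

The integrand of $\Delta_i$ is at least $p_i-y_iP_2-p_iG(O-o_i)$. Since $p_io_i=o_i-p_i$, we have $\sum_ip_iG(O-o_i)=\Lambda K-P_1$. The integrand of $\sum_i\Delta_i$ is thus at least $P_1-(Y-\Lambda)P_2$. That of $\Delta_1/y_1$ is at least $w(1-P_1)-P_2$. Therefore the integrand of (4) is at least

$$I=P_1-(2-\Lambda)P_2+\gamma(1-P_1),\qquad\text{where }\gamma=(2-Y)w\in[0,2-\Lambda].$$

We compare $I$ with its value for a Poisson count. Define

$$\varphi(q)=q-2+(2+2q-q^2)e^{-q},\qquad\sigma=Ge^\Lambda=\prod_i(1-p_i)e^{p_i}.$$

**Lemma 3.** *For any $p\in[0,1]^n$ with sum $\Lambda\le2$, and any $\gamma\in[0,2-\Lambda]$,*

$$I\ge\sigma\big(\varphi(\Lambda)+\gamma(1-\Lambda e^{-\Lambda})\big).$$

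*Proof.* Both sides are affine in $\gamma$. At $\gamma=2-\Lambda$, the claim reads $Z:=P_1-\Lambda G\ge0$, which is clear. At $\gamma=0$, it reads

$$(3-\Lambda)Z\ge(2-\Lambda)(1-\sigma).\tag{7}$$

We may assume $0<\Lambda<2$. For fixed $\Lambda$, the difference of the two sides is the expectation of a function of the number of successes in independent trials with probabilities $p_i$. Hoeffding [8] showed that, with the sum fixed, such an expectation is minimized at a vector whose entries take at most one value other than $0$ and $1$.

If some entry is $1$, then $G=\sigma=0$ and $P_1\ge2-\Lambda$, so (7) holds. Otherwise, $m$ entries equal some $p<1$ and the rest are zero. Then $\Lambda=mp$ and $Z=mp^2(1-p)^{m-1}$. For fixed $m$, let

$$Q(p)=\frac{3-\Lambda}{2-\Lambda}\,Z-1+\sigma.$$

We must show $Q\ge0$. We have $Q(0)=0$ and $Q'=(Z/p)(H-e^\Lambda)$, where

$$H=\frac{3-\Lambda}{2-\Lambda}\Big(2-\frac{\Lambda-p}{1-p}\Big)+\frac\Lambda{(2-\Lambda)^2}.$$

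If $m=2$, then $H=3$. So $Q$ first increases and then decreases, and $Q(p)\to0$ as $p\to1$. Hence $Q\ge0$.

For other $m$, we show that $H\ge e^\Lambda$. Put $u=2-\Lambda$.

- If $\Lambda\le1$, then $\frac{\Lambda-p}{1-p}\le\Lambda$. Thus $uH\ge u-1+u^2+2/u\ge3>e\ge ue^{2-u}$.
- If $\Lambda>1$, then $m\ge3$ and $p\le\Lambda/3$. Thus $\frac{\Lambda-p}{1-p}\le\frac{2\Lambda}{3-\Lambda}$, and $uH\ge4u-3+2/u$. The function $ue^{2-u}$ is concave on $[0,2]$. Its tangent at $4/5$ and the bound $e^{6/5}<10/3$ give $ue^{2-u}\le\frac{32}{15}+\frac23u$. It remains to note that $\frac{10}3u+\frac2u\ge2\sqrt{20/3}>\frac{77}{15}$. □

**Lemma 4.** *The function $\varphi$ is nonnegative on $[0,2]$. Moreover, there is $\beta\in[0,1]$, equal to $1$ if $Y=2$, such that*

$$\int_\tau^\infty\varphi(\Lambda)\ge\beta e^{-Y}\int_\tau^\infty\Lambda,\tag{8}$$

$$(2-Y)(1-qe^{-q})\ge(2-\beta Y)e^{-Y}\qquad\text{for all }q\in[0,Y].\tag{9}$$

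*Proof.* The Taylor series gives $(2-q)e^q\le2+q-q^3/6-q^4/12$. Hence

$$e^q\varphi(q)\ge\frac q{12}\Big(\big(q-\tfrac32\big)^2(q+5)+\tfrac34(1+q)\Big)\ge0.$$

Let $\Phi(q)=\int_0^q\varphi=\frac12(2-q)^2+(q^2-2)e^{-q}$, and choose

$$\beta=\frac{2e^Y\Phi(Y)}{Y^2}=\frac{(2-Y)^2e^Y+2Y^2-4}{Y^2}.$$

Then $\beta\ge0$, and $\beta=1$ at $Y=2$. The bound $(2-Y)e^Y\le2+Y$ gives $\beta\le1$.

For (8), observe that

$$q\varphi(q)-2\Phi(q)=(2-q)\big((q^2+2q+2)e^{-q}-2\big)\le0\qquad\text{on }[0,2].$$

So $\Phi(q)/q^2$ is nonincreasing. Consequently, $\psi(q)=\varphi(q)-\beta e^{-Y}q$ has a nonnegative integral over $[0,s]$ for every $s\le Y$. Substituting $q=\Lambda(t)$,

$$\int_\tau^\infty\psi(\Lambda)\,dt=\int_0^Y\frac{\psi(q)}{|\Lambda'(\Lambda^{-1}(q))|}\,dq.$$

The integral converges absolutely because $\psi(q)=O(q)$. Since $\Lambda$ is convex, the weight $1/|\Lambda'(\Lambda^{-1}(q))|$ is nonincreasing in $q$. It is therefore a nonnegative mixture of indicators of intervals $[0,s]$, and (8) follows.

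For (9), substituting the value of $\beta$ gives

$$(2-\beta Y)e^{-Y}=(2-Y)\Big(1-\frac2Y\int_0^Yse^{-s}\,ds\Big).$$

The function $se^{-s}$ is nonnegative and concave on $[0,Y]$, so its maximum there is at most twice its average. □

We can now prove (4). Since $(1-p)e^p$ decreases in $p$, we have $\sigma(t)\ge\sigma(\tau)=G(\tau)e^Y$ for $t\ge\tau$. Lemmas 3, 4 and 2, in this order, give

$$\int_\tau^\infty I\ \ge\ G(\tau)e^Y\int_\tau^\infty\Big(\varphi(\Lambda)+(2-Y)\,w\,(1-\Lambda e^{-\Lambda})\Big)\ \ge\ G(\tau)\int_\tau^\infty\big(\beta\Lambda+(2-\beta Y)w\big)\ \ge\ X.$$

Together with Lemma 1, this proves (4) and the theorem. □

## C. PROOF OF THEOREM 3

Let $\tilde v_i$ equal $v_i$ with probability $4/9$ and zero otherwise, independently across buyers. Let $B(N)=\mathrm E[\max_i\tilde v_i]$, with $B(\emptyset)=0$.

We use Myerson's characterization [13]; see [12] for distributions with atoms. It states that $M(N)=\mathrm E[\max\{0,\bar\phi_1,\dots,\bar\phi_n\}]$, where the ironed virtual values $\bar\phi_i$ are independent and satisfy

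$$\mathrm E[(\bar\phi_i-t)^+]=\sup_{p\ge t}\,(p-t)S_i(p)\qquad\text{for }t\ge0.$$

The first lemma rests on a standard bound on the ratio of monopoly profit to total surplus; cf. [2].

**Lemma 5.** $M(N)\le B(N)$.

*Proof.* Let $p>t\ge0$ with $S_i(p)>0$. A supporting line of $\sqrt{S_i}$ at $p$ reaches zero at $p+s$ for some $s>0$. Squaring this line and integrating,

$$\int_t^\infty S_i\ \ge\ S_i(p)\,\frac{(p-t+s)^3}{3s^2}\ \ge\ \frac94\,(p-t)S_i(p).$$

Hence $\mathrm E[(\bar\phi_i-t)^+]\le\mathrm E[(\tilde v_i-t)^+]$ for all $t\ge0$. Replacing the $\bar\phi_i$ by the $\tilde v_i$, one at a time, therefore cannot decrease the expected maximum. □

**Lemma 6.** $\max_i\mathrm E[\max\{v_i,B(N\setminus\{i\})\}]\ge B(N)$.

*Proof.* The class of nonnegative functions with a convex square root is closed under sums and mixtures. So we may smooth the tails as in Appendix B.

In this proof, let

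$$q_i=\tfrac49S_i,\qquad\Lambda=\sum_iq_i,\qquad G=\prod_i(1-q_i),\qquad G_i=\frac G{1-q_i}.$$

Let $\tau$ be the smallest $t\ge0$ with $\Lambda(t)\le5/9$, and let $y_i=q_i(\tau)$. A deal with threshold $\tau$ for buyer $i$, followed by the continuation value $B(N\setminus\{i\})$, earns $B(N)+\Delta_i$, where

$$\Delta_i=\int_0^\infty\Big(\tfrac94\min\{q_i,y_i\}-\tfrac94y_i(1-G)-(1-\tfrac94y_i)q_iG_i\Big)\,dt.$$

We show that $\sum_i\Delta_i\ge0$.

For $t>\tau$, we use $q_i\le y_i$, $\frac94\sum_iy_i\le\frac54$, and the bounds

$$G\ge e^{-\Lambda}\Big(1-\sum_iq_i^2\Big),\qquad(1-\tfrac94q_i)G_i\le(1-\tfrac94q_i)e^{q_i-\Lambda}\le(1-\tfrac54q_i)e^{-\Lambda}.$$

The terms in $\sum_iq_i^2$ cancel, and the integrand of $\sum_i\Delta_i$ is at least

$$\tfrac54(\Lambda-1+e^{-\Lambda})+\Lambda(1-e^{-\Lambda})\ \ge\ \tfrac{13}8\Lambda^2-\tfrac{17}{24}\Lambda^3\ \ge\ \tfrac65\Lambda^2.$$

This completes the proof if $\tau=0$. Otherwise $\Lambda(\tau)=5/9$; put $\lambda=|\Lambda'(\tau)|$. Since $\sqrt\Lambda$ lies above its tangent at $\tau$, the interval $[\tau,\infty)$ contributes at least

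$$\frac65\cdot\frac{2\,(5/9)^3}{5\lambda}=\frac{20}{243\lambda}.$$

For $t<\tau$, convexity of $\sqrt{q_i}$ gives

$$2q_i\le2\sqrt{q_iy_i}+(\tau-t)|q_i'|\le\tfrac23q_i+\tfrac32y_i+(\tau-t)|q_i'|.$$

Thus $q_i\le\frac98y_i+\frac34(\tau-t)|q_i'|$. Multiply by $G_i=G+q_iG_i$ and sum over $i$. Since $G'=\sum_i|q_i'|G_i$,

$$\sum_i(1-\tfrac94y_i)q_iG_i\ \le\ \sum_i(1-\tfrac98y_i)q_iG_i\ \le\ \tfrac58G+\tfrac34(\tau-t)G'.$$

Let $J=\int_0^\tau G$. Since $\int_0^\tau(\tau-t)G'\le J$, the interval $[0,\tau]$ contributes at least $(\frac54-\frac58-\frac34)J=-J/8$.

Finally, $G'/G\ge|\Lambda'|\ge\lambda$ on $[0,\tau]$. So

$$J\le\frac{G(\tau)}\lambda\le\frac{e^{-5/9}}\lambda\le\frac9{14\lambda}.$$

The lemma follows because $\frac9{112}<\frac{20}{243}$. □

By (1), Lemma 6 and induction on $n$, we have $\omega(N)\ge B(N)$. Lemma 5 completes the proof of the theorem. □

## D. REFERENCES

[1] S. Agrawal, J. Sethuraman, and X. Zhang. On optimal ordering in the optimal stopping problem. In *ACM Conference on Economics and Computation (EC)*, pages 187–188, 2020. (Background on the complexity of recursion (1).)

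[2] S. P. Anderson and R. Renault. Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory*, 113(2), 2003.

[3] J. Brustle, J. Correa, P. Dütting, and V. Verdugo. The competition complexity of dynamic pricing. In *ACM Conference on Economics and Computation (EC)*, 2022.

[4] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 86(1):180–194, 1996.

[5] J. Bulow and P. Klemperer. Why do sellers (usually) prefer auctions? *American Economic Review*, 99(4), 2009.

[6] J. Correa, V. Livanos, D. Pizarro, and V. Verdugo. Posted pricing and competition in large markets. arXiv:2505.18061, 2025.

[7] Y. Deng, S. Lahaie, and V. Mirrokni. Preferred deals in general environments. In *International Joint Conference on Artificial Intelligence (IJCAI)*, pages 231–237, 2019.

[8] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

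[9] D. P. Kennedy and R. P. Kertz. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d. random variables. *Annals of Probability*, 19(1), 1991.

[10] A. Kim, V. Mirrokni, and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. *Operations Research*, 69(5):1450–1467, 2021.

[11] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. In *International Conference on World Wide Web (WWW)*, pages 7–14, 2017.

[12] P. K. Monteiro and B. F. Svaiter. Optimal auction with a general distribution: Virtual valuation without densities. *Journal of Mathematical Economics*, 46(1), 2010.

[13] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[14] R. Paes Leme, M. Pál, and S. Vassilvitskii. A field guide to personalized reserve prices. arXiv:1602.07720, 2016.

[15] B. Peng and Z. G. Tang. Order-selection prophet inequality goes i.i.d. arXiv:2610.34892, 2026.

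[16] N. Singhal. The sharp free-order prophet inequality. arXiv:2612.26700, 2026.
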